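# Disentangling Unlabeled Sparse Perturbations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse perturbations are known to identify the latent variables behind nonlinear observations. Existing guarantees either use labels that match perturbations across samples, or describe the global optimum of a nonconvex problem. We show that the latents can be recovered without labels, in polynomial time and from polynomially many samples, whenever a bounded-norm linear probe on a given feature map or kernel could recover them with full supervision. The latents may be dependent and vector-valued, their number is unknown, and the perturbations may depend on the scene. The key fact is geometric. If an encoder maps perturbations of disjoint sets of latents to orthogonal displacements, then it is a sum of functions of single latents with orthogonal ranges. This statement is stable under error, and its hypothesis is a convex constraint. We obtain an algorithm that uses two non-overlapping perturbations per scene. For each fixed $p$, we extend it to three perturbations per scene that change at most $p$ latents each and may overlap.

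## 1 Introduction

Photograph a desk. Move the lamp and take a second picture. Put the lamp back, move the cup, and take a third. Now repeat this for many arrangements of the desk, moving different objects by different amounts, and hand the triples to a learner without captions. No arrangement appears twice, and nothing says that the object moved in one triple was also moved in another. Can the learner count the objects and find a separate encoder for each, in a reasonable amount of time?

Ahuja, Hartford and Bengio (2022) asked whether the sparsity of such changes can serve as supervision. They proved identification for dependent latents when every scene receives the same indexed list of shifts and the latent dimension is known. For block perturbations, their learner also knows which perturbations act on the same block. They remove this last requirement through a search over sparsity masks, which they note is intractable.

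The labels matter for computation. Once we know which pairs of images leave the lamp in place, finding the lamp's features is a linear problem. Without labels, the learner must infer the changed latents in every sample jointly with a nonlinear encoder. We show that this joint problem can be solved by convex optimization and eigendecompositions. Our contributions are as follows.

- We show that right angles between displacements force an encoder to be additive over the latents, with one orthogonal subspace per latent. The encoder can have any width and need not be injective. The result is stable with polynomial constants (Proposition 1, Theorem 1).
- We give a polynomial-time algorithm that finds the number of latents and recovers each one from two unlabeled, non-overlapping perturbations per scene. No latent ever needs to be perturbed alone (Theorem 2).
- We remove the non-overlap requirement when all supports of size at most $p$ occur. The algorithm remains polynomial for each fixed $p$ (Theorem 3).

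## 2 Related works

Locatello et al. (2020) identify independent latents from unlabeled sparse pairs. Later work treats temporal sparsity (Klindt et al., 2021; Lachapelle et al., 2022), paired causal interventions (Brehmer et al., 2022) and multiple views (von Kügelgen et al., 2021; Yao et al., 2024). Cao et al. (2026) show that logarithmically many labeled environments suffice for paired data with hidden targets, and give a finite-sample procedure for a parametric submodel. The nonparametric results in these works concern population laws or global optima.

Joshi et al. (2025) are closest to our setting. They study unlabeled sparse shifts in a frozen embedding, assume that the embedding is a linear function of the latents, and analyze the optimum of an $\ell_0$-constrained problem. We assume only that the latents are approximately a linear function of the embedding, whose other directions may be arbitrary nonlinear functions of latents and noise. Zheng et al. (2026) recover Gaussian latents through global minimizers of a Jacobian support count.

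Efficient algorithms are known for linear dictionary learning (Spielman et al., 2012; Barak et al., 2015), and finite-sample guarantees for linear causal representations (Lee et al., 2026). Spectral methods treat nonlinear mixtures of independent sources (Sprekeler et al., 2014). We know of no earlier polynomial-time guarantee for dependent continuous latents under nonlinear mixing and unlabeled sparse perturbations.

Orthogonality has been imposed on Jacobians (Gresele et al., 2021; Simon et al., 2026), on latent subspaces (Fumero et al., 2021) and on concept directions (Park et al., 2024). We impose it on finite displacements. The identity we use is Euler's quadrilateral theorem, which also underlies Enflo's (1969) inequality for cubes. Optimizing over Gram matrices is standard (Weinberger and Saul, 2006). Splitting a space by a random element of a commutant follows Maehara and Murota (2011). Our sparsity tests are related to vanishing polynomials (Vidal et al., 2005) and Christoffel functions (Lasserre and Pauwels, 2019).

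## 3 Latent recovery under unlabeled sparse perturbations

**Data generation process.** A scene is $z=(z_1,\dots,z_d)\in\prod_i\mathcal Z_i$, where $d\ge2$ and each $\mathcal Z_i$ is a subset of a Euclidean unit ball. A latent can therefore be one coordinate or a whole object. Fix a product probability measure $\nu=\bigotimes_i\nu_i$, for example the uniform measure on a box.

For $B\subseteq\{1,\dots,d\}$, let $z[t_B]$ be $z$ with the latents in $B$ replaced by those of $t$. We write $z[t_i]$ when $B=\{i\}$. One number $\kappa\ge d$ bounds all the constants below. The learner knows $\kappa$ but not $d$.

**Assumption 1 (perturbations).** Let $\mu$ be a law on scenes, and $\pi$ a law on $m$-tuples of nonempty sets of latents, called blocks. Under the reference law $\mathbb Q$, the variables
$$z\sim\mu,\qquad (B_1,\dots,B_m)\sim\pi,\qquad t^1,\dots,t^m\sim\nu$$
are independent. Their actual law $\mathbb P$ satisfies $\kappa^{-1}\le d\mathbb P/d\mathbb Q\le\kappa$. A sample consists only of $(x^0,\dots,x^m)$, where
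$$z^0=z,\qquad z^k=z[t^k_{B_k}],\qquad x^k=g(z^k,\omega^k).$$
Here $g$ is measurable, and the noise variables $\omega^k$ are i.i.d. and independent of everything else.

The density $d\mathbb P/d\mathbb Q$ is unknown. Both the targets and the new values may depend on the scene and on the other perturbations. One can take $\mu$ to be the actual law of $z$. Expectations involving a single scene $x=g(z,\omega)$ are taken under $\mu$.

**Assumption 2 (latent distribution).** The law $\mu$ has a positive density $\rho$ with respect to $\nu$. For independent $z\sim\mu$ and $t\sim\nu$:

1. $\rho(z[t_B])\le\kappa\rho(z)$ for all values of $z,t$ and every block $B$ that occurs.
2. $\operatorname{Var}q(z)\le\kappa\sum_i\mathbb E\,(q(z[t_i])-q(z))^2$ for every $q\in L^2(\mu)$.
3. $\mathbb E\|t_i-\mathbb Et_i\|^2\ge1/\kappa$ for every $i$.

Condition 2 is a Poincaré inequality. Given condition 1, it says that the Gibbs sampler for $\mu$ has an inverse-polynomial spectral gap, so single-latent changes connect the scenes without bottlenecks. By the Efron–Stein inequality, conditions 1 and 2 hold for any density between $\kappa^{-1/2}$ and $\kappa^{1/2}$, whatever its dependence structure.

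**Assumption 3 (a supervised probe exists).** The learner can evaluate the kernel of a feature map $\phi$ into a separable Hilbert space, with $\|\phi\|\le1$. Some unknown linear map $W=(W_1,\dots,W_d)$ satisfies
$$\|W\|\le\kappa,\qquad \mathbb E\|W\phi(x)-z\|^2\le\eta^2 .$$
The samples are i.i.d. from a law within total variation distance $\eta$ of the model in Assumption 1.

Norms of linear maps are Hilbert–Schmidt unless marked otherwise. The features could be a frozen network embedding or those of a universal kernel. For example, let $g$ be a noiseless smooth embedding of a neighborhood of a box of latents into $\mathbb R^n$. Its inverse on the image of the box extends to a smooth compactly supported map. This map belongs to the Sobolev space associated with the kernel $e^{-\|x-x'\|}$. Hence Assumption 3 holds for every such $g$, with $\eta=0$ and a finite $\kappa$ depending on $g$.

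**Learning objective.** The data generation process is unchanged if we reorder the latents or reparametrize each one. We therefore ask for the following.

**Definition 1.** Vector-valued encoders $h_1,\dots,h_{\hat d}$ *recover the latents to accuracy $\epsilon$* if $\hat d=d$ and, after reordering, there are functions $\psi_i$ and linear maps $A_i$ with $\|A_i\|\le\kappa$ such that
$$\mathbb E\|h_i(x)-\psi_i(z_i)\|^2\le\epsilon,\qquad \mathbb E\|A_ih_i(x)-z_i\|^2\le\epsilon\qquad\text{for all }i.$$

The first inequality says that $h_i$ depends only on $z_i$. The second says that it retains all of $z_i$. The bound on $A_i$ prevents us from meeting both by shrinking an entangled encoder.

For an encoder $f$ into a Hilbert space, define the displacements and the *right-angle loss* by
$$v=f(x^1)-f(x^0),\qquad v'=f(x^2)-f(x^0),\qquad \mathcal L(f)=\mathbb E\,|\langle v,v'\rangle| .$$
If the two perturbations act on disjoint blocks, the true latents have zero loss. Evaluating the loss requires no knowledge of the blocks.

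### 3.1 Right angles

Any four points of a Hilbert space, indexed cyclically, satisfy
$$\sum_{k=1}^4\langle y_{k-1}-y_k,\;y_{k+1}-y_k\rangle=\|y_1-y_2+y_3-y_4\|^2, \tag{1}$$
as one checks by expanding both sides. So a quadrilateral with four right angles is a planar rectangle, in any dimension. The learner never sees all four vertices together. It is enough that each corner could have occurred as a sample.

We first state the consequence for additive shifts, the setting of Ahuja et al. (2022). This statement does not use Assumptions 1–3.

**Proposition 1.** *Let $z\in\mathbb R^d$, let $x=g(z)$, and let $a=f\circ g$ be continuous. Let $\mathcal D$ be a family of pairs of disjoint blocks such that any two latents lie on opposite sides of some pair. For each block $B$, let $\Delta_B=-\Delta_B$ be a set of shifts generating a dense subgroup of $\mathbb R^B$.*

*Suppose the latent triples have the form $(z,z+\delta,z+\delta')$, with $(\delta,\delta')\in\Delta_B\times\Delta_{B'}$ and $(B,B')\in\mathcal D$, and that every such triple is in the support of their law. Then $\mathcal L(f)=0$ if and only if*
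$$a(z)=c+\sum_iF_i(z_i)$$
*for a constant $c$ and functions $F_i$ with mutually orthogonal ranges.*

Finite perturbations are essential here. Polar coordinates have orthogonal partial derivatives, but are not additive. For the quantitative version, we return to Assumptions 1 and 2.

**Assumption 4 (no overlap within a scene).** We have $m=2$ and $B_1\cap B_2=\emptyset$. For all $i\ne j$, $\pi(i\in B_1,\ j\in B_2)\ge1/\kappa$.

Blocks from different scenes can overlap freely. Examples include pairs of distinct singletons, and disjoint pairs of the cyclic contiguous blocks in Theorem 4 of Ahuja et al. (2022). Another example is the $\lceil\log_2d\rceil$ splits of the latents by their binary digits, each presented in random order.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4 hold. For every square-integrable encoder $f$, there are a constant $c$ and functions $F_i$, centered under $\nu_i$, such that*
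$$\mathbb E\Big\|f(x)-c-\sum_iF_i(z_i)\Big\|^2\le\kappa^{C}\mathcal L(f),$$
$$\mathbb E_{t\sim\nu}|\langle F_i(t_i),F_j(t_j)\rangle|\le\kappa^C\sqrt{\mathcal L(f)\operatorname{Var}f(x)}\qquad(i\ne j).$$
*Here $C$ is an absolute constant and $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$.*

The bounds do not depend on the width of $f$, and they require no smoothness. All proofs are in the Appendix.

### 3.2 Non-overlapping perturbations

Theorem 1 leaves two tasks. We must find an encoder of small loss that discards no latent, and then locate its orthogonal subspaces.

Set $\tau=\epsilon/\kappa^{C_1}$ for a large absolute constant $C_1$. Set $\alpha=\tau^{96}$ and $\theta=\kappa^{-7}/12$. Each step below uses a fresh batch of $\lceil\alpha^{-9}\rceil$ samples, with empirical mean $\hat{\mathbb E}$. Write $u=\phi(x^1)-\phi(x^0)$ and $u'=\phi(x^2)-\phi(x^0)$. We identify a tensor $y\otimes y'$ with the matrix $yy'^\top$.

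**Algorithm 1.**

1. *Fit an autoencoder.* Over linear maps $U,V$ of any finite inner dimension, minimize
$$\hat{\mathbb E}\|\phi(x^0)-VU\phi(x^0)\|^2+\theta(\|U\|^2+\|V\|^2)+\alpha^{-2}\,\hat{\mathbb E}|\langle Uu,Uu'\rangle| \tag{2}$$
to additive error $\alpha$. Put $f=U\phi$, so that $v=Uu$ and $v'=Uu'$.

2. *Find one direction per latent.* Form
$$\hat G=\hat{\mathbb E}\,vv^\top,\qquad \hat T=\hat{\mathbb E}\,(v\otimes v')(v\otimes v')^\top .$$
Draw $b\sim\mathcal N(0,\hat G)$. Let $M$ be the symmetric part of $(I+\tau^{-60}\hat T)^{-1}(b\otimes b)$. Let $w_1,\dots,w_{\hat d}$ be its unit eigenvectors with eigenvalue above $\tau^2/2$.

3. *Extract each latent.* Form
$$\hat\Sigma_i=\hat{\mathbb E}\,\langle w_i,v\rangle^2u'u'^\top,\qquad \hat S=\hat{\mathbb E}\,\phi(x^0)\phi(x^0)^\top .$$
Let $N_i$ be the spectral projection of $\hat\Sigma_i$ onto $[0,\tau^5]$. Let $\Pi_i$ be that of $N_i\hat SN_i$ onto $(\tau,\infty)$. Output $h_i=\Pi_i\phi$.

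The objective (2) is a convex function of the positive semidefinite matrix
$$\begin{pmatrix}VV^\top&VU\\U^\top V^\top&U^\top U\end{pmatrix},$$
and every positive semidefinite matrix has this form. Step 1 is therefore a semidefinite program.

To understand Step 2, write $b=\sum_ib_i$ along the subspaces of the latents. The tensors $v\otimes v'$ contain only products of different subspaces. The inverse removes these products from $b\otimes b$ and leaves $\sum_ib_ib_i^\top$. In Step 3, the weight $\langle w_i,v\rangle^2$ selects samples whose first perturbation moved $z_i$. Their second perturbation leaves $z_i$ fixed, which supplies the missing label.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1)$. Suppose Assumptions 1–4 hold with $\eta\le(\epsilon/\kappa)^C$. Then Algorithm 1 recovers the latents to accuracy $\epsilon$ with probability at least $1-\epsilon$. It uses at most $(\kappa/\epsilon)^C$ samples, kernel evaluations and arithmetic operations.*

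The dimensions of the observations, the features and the individual latents enter only through $\kappa$ and the cost of a kernel evaluation.

### 3.3 Overlapping perturbations

We now let the perturbations of one scene share latents. The learner is not told when they do.

**Assumption 5 (at most $p$-sparse).** For a known $p<d$, the law $\pi$ is uniform on $m$-tuples of nonempty blocks of size at most $p$. Here $m=3$, or $m=2$ if $p=1$. Every ball of radius $s$ has $\nu_i$-measure at most $\kappa s$.

Uniformity concerns only the reference law. By Assumption 1, the actual blocks can be correlated and can depend on the scene.

Our plan is to learn which samples have no overlap. The observed pairs are examples of changes to at most $p$ latents. From them we learn a test for this property, and we apply it to pairs of perturbed views. Now observe that
$$|B_1\cup B_2|\le r,\quad |B_1\cup B_3|\le r,\quad |B_2\cup B_3|>r\quad\Longrightarrow\quad |B_1|\le r-1. \tag{3}$$
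Indeed, $|B_1|=r$ would force $B_2\cup B_3\subseteq B_1$. A test at level $r$ thus produces training examples for level $r-1$.

Set $\Lambda=\kappa^{C_2}$, $\gamma_1=(\epsilon/\kappa)^{C_3}$ and $\gamma_{r+1}=\gamma_r^{2r+3}$. The constants $C_2$ and then $C_3$ are chosen large depending on $p$. Write $u_{kl}=\phi(x^l)-\phi(x^k)$.

**Algorithm 2.** Start with the weight $\beta_p=1$. For $r=p,\dots,1$, draw a fresh batch of $\lceil\gamma_{p+1}^{-3}\rceil$ samples and do the following.

1. Put $s_H(u)=\langle u^{\otimes(r+1)},Hu^{\otimes(r+1)}\rangle$. Over $H\succeq0$ with $\operatorname{tr}H\le(\kappa/\gamma_r)^{2r+2}$, minimize
$$\hat{\mathbb E}\Big[\sum_{0\le k<l\le m}(1-s_H(u_{kl}))_++\Lambda\,\beta_r\,s_H(u_{01})\Big] \tag{4}$$
to additive error $\gamma_r$.

2. Define $\hat\chi^r_{kl}=(1-s_H(u_{kl}))_+$. If $r>1$, set $\beta_{r-1}=\hat\chi^r_{12}\hat\chi^r_{13}(1-\hat\chi^r_{23})$.

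Finally, draw fresh samples and keep $(x^0,x^1,x^2)$ with probability $\hat\chi^1_{01}\hat\chi^1_{02}(1-\hat\chi^1_{12})$. Run Algorithm 1 on the kept triples with accuracy $\epsilon/2$, replacing $\kappa$ by a large power of $\kappa$ that depends only on $p$.

**Theorem 3.** *For every $p$ there is a constant $C_p$ such that the following holds for all $\epsilon\in(0,1)$. Suppose Assumptions 1–3 and 5 hold with $\eta\le(\epsilon/\kappa)^{C_p}$. Then, with probability at least $1-\epsilon$, Algorithm 2 recovers the latents to accuracy $\epsilon$ using at most $(\kappa/\epsilon)^{C_p}$ samples, kernel evaluations and arithmetic operations.*

Since latents can be vectors, $p=1$ already covers an unknown partition of the coordinates into objects of any sizes.

## 4 Discussion and limitations

Under our assumptions, unlabeled sparse perturbations replace the labels of a supervised probe at polynomial cost. The learner needs no common list of shifts, no group labels and no knowledge of the number of latents.

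The exponents in our bounds are very large, and we report no experiments. The tolerated probe error and corruption are inverse-polynomial. The algorithms require the new values of perturbed latents to have densities bounded above and below, and these bounds can deteriorate exponentially with block size. Finite sets of additive shifts on $\mathbb R^d$ are covered only by Proposition 1.

We leave two cases open. One is a single perturbation per scene. The other is partial overlap within a scene when small blocks never occur.

## 5 Appendix

Section 5.1 collects the tools, Section 5.2 contains the proofs, and Section 5.3 gives two extensions.

### 5.1 Preliminaries

The letter $K$ denotes a fixed power of $\kappa$, which may change from line to line. Its exponent never depends on $\epsilon$, $\tau$ or $\gamma_r$. It depends on $p$ only in the analysis of Algorithm 2. Two laws are *comparable* if each is at most $K$ times the other. Since $\mathbb P$ and $\mathbb Q$ are comparable, we can exchange them in expectations of nonnegative quantities at the cost of a factor $K$.

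**Lemma 1.** *Let $z\sim\mu$ and $t\sim\nu$ be independent, and let $A$ be a subset of a block. The law of $(z[t_A],t[z_A])$ has density in $[1/\kappa,\kappa]$ with respect to that of $(z,t)$.*

*Proof.* The exchange is an involution preserving $\nu\otimes\nu$. The density is therefore $\rho(z[t_A])/\rho(z)$, and Assumption 2(1) bounds it on both sides. ∎

In particular, replacing the latents in a bounded number of blocks by fresh draws gives a law comparable to $\mu$. Every latent lies in a block, so the law of $(z_i,z_j)$ is also comparable to $\nu_i\otimes\nu_j$.

**Lemma 2.** *For a square-integrable Hilbert-valued $q$, put $q_i(s_i)=\mathbb E_z\,q(z[s_i])$. Then*
$$\mathbb E\|q(z)-q_i(z_i)\|^2\le\kappa^3\sum_{j\ne i}\mathbb E\|q(z[t_j])-q(z)\|^2 .$$

*Proof.* Let $s\sim\nu$ be independent. By Lemma 1, the left side is at most $\kappa\,\mathbb E\|q(z[s_i])-q_i(s_i)\|^2$. For fixed $s_i$, apply Assumption 2(2) to each coordinate of $z\mapsto q(z[s_i])$. The term $j=i$ vanishes. Lemma 1 then replaces $z[s_i]$ by $z$. ∎

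**Sampling.** Suppose a batch has size at least $\xi^{-3}$ and $\eta\le\xi$. Let $\Psi(y)$ be a fixed Hilbert-valued statistic of a sample $y$, with $\|\Psi\|\le R$. Each of the following holds with probability at least $1-\sqrt\xi$, where $\mathbb E$ refers to the uncorrupted model.

- **(S1)** $\|\hat{\mathbb E}\Psi-\mathbb E\Psi\|\le3R\xi$.
- **(S2)** If $\ell(y,\cdot)$ is $L$-Lipschitz and $|\ell(y,0)|\le1$, then
$$\sup_{\|H\|\le D}\big|(\hat{\mathbb E}-\mathbb E)\,\ell(y,\langle H,\Psi(y)\rangle)\big|\le6(1+LDR)\xi .$$

Indeed, under the sampling law the expected deviations are at most $R\xi^{3/2}$ and $(1+4LDR)\xi^{3/2}$. The first bound is a variance calculation. The second is the Rademacher bound for linear classes combined with contraction (Bartlett and Mendelson, 2002). Apply Markov's inequality and add the total variation bias.

**Eigenvectors.** We use the Weyl and Davis–Kahan theorems in the following form. A symmetric perturbation of norm $\delta$ moves each eigenvalue by at most $\delta$. If a simple eigenvalue is at distance $\Delta\ge4\delta$ from the rest of the spectrum, its unit eigenvector moves by $O(\delta/\Delta)$, up to sign.

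### 5.2 Proofs

#### Proof of Proposition 1

An additive map with orthogonal ranges clearly has zero loss. Conversely, suppose $\mathcal L(f)=0$. By continuity, the two displacements are orthogonal for every triple in the support.

Fix $(B,B')\in\mathcal D$, $\delta\in\Delta_B$ and $\delta'\in\Delta_{B'}$. The shift sets are symmetric, so all four corners of $z,\ z+\delta,\ z+\delta+\delta',\ z+\delta'$ are in the support. By (1),
$$a(z+\delta+\delta')-a(z+\delta')=a(z+\delta)-a(z).$$
Thus the increment along $\delta$ is invariant under the group generated by $\Delta_{B'}$. By density and continuity, it does not depend on $z_{B'}$. Likewise, the increment along $\delta'$ does not depend on $z_B$.

Fix the latents outside $B\cup B'$. Any increment along $\Delta_B$ and any increment along $\Delta_{B'}$ can now be moved to a common base point without changing their values. They are therefore orthogonal. Taking sums and limits extends the invariance and the orthogonality to all shifts in $\mathbb R^B$ and $\mathbb R^{B'}$.

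Since $\mathcal D$ separates every pair of latents, increments in $z_i$ depend on no other latent and are orthogonal to increments in $z_j$ for $j\ne i$. Take $c=a(0)$ and $F_i(t_i)=a(0[t_i])-a(0)$. ∎

#### Proof of Theorem 1

Write $\mathcal L=\mathcal L(f)$ and $a(z)=\mathbb E_\omega f(g(z,\omega))$. Since the blocks are disjoint, we regard $t^1_{B_1}$ and $t^2_{B_2}$ as parts of one vector $t$, with law $\nu$ under $\mathbb Q$. Define
$$\square_{B,B'}(z,t)=a(z)-a(z[t_B])+a(z[t_{B\cup B'}])-a(z[t_{B'}]).$$

*Rectangles.* Under $\mathbb Q$, render the four vertices of $\square_{B_1,B_2}$ with independent noise and apply (1) to their encodings. Each corner is obtained from the corner at $z$ by at most two exchanges from Lemma 1. Its expected absolute inner product is thus at most $\kappa^3\mathcal L$. Given the latents, the four encodings are independent. The bias–variance decomposition gives
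$$\mathbb E\|f(x)-a(z)\|^2+\mathbb E_{\mathbb Q}\|\square_{B_1,B_2}(z,t)\|^2\le4\kappa^3\mathcal L. \tag{5}$$

Fix blocks with $i\in B_1$ and $j\in B_2$, and draw an independent $s\sim\nu$. Take the alternating sum of $\square_{B_1,B_2}(z,\cdot)$ at $t,\ t[s_i],\ t[s_{\{i,j\}}],\ t[s_j]$. Terms depending on at most one of $t_i,t_j$ cancel. What remains is $\square_{\{i\},\{j\}}(z[t_{B_1\cup B_2}],s)$.

The law of $z[t_{B_1\cup B_2}]$ is comparable to $\mu$, and such blocks have probability at least $1/\kappa$. Hence (5) implies
$$\mathbb E\|\square_{\{i\},\{j\}}(z,s)\|^2\le K\mathcal L\qquad(i\ne j). \tag{6}$$

*Additivity.* Put $a_i(t_i)=\mathbb E_z\,a(z[t_i])$ and $F_i=a_i-\int a_i\,d\nu_i$. For fixed $t_i$, apply Lemma 2 to $q(z)=a(z[t_i])-a(z)$. Here $q_i(z_i)=F_i(t_i)-F_i(z_i)$, and the increments of $q$ are the mixed differences in (6). Averaging over $t_i$ gives
$$\mathbb E\|a(z[t_i])-a(z)-F_i(t_i)+F_i(z_i)\|^2\le K\mathcal L .$$
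Assumption 2(2) now bounds the variance of $a-\sum_iF_i$ by $K\mathcal L$. Together with (5), this proves the first claim.

*Orthogonality.* Define
$$\bar v=\sum_{i\in B_1}\big(F_i(t_i)-F_i(z_i)\big),\qquad \bar v'=\sum_{j\in B_2}\big(F_j(t_j)-F_j(z_j)\big).$$
Each $z^k$ has a law comparable to $\mu$, so the first claim gives
$$\mathbb E\|v-\bar v\|^2+\mathbb E\|v'-\bar v'\|^2\le K\mathcal L. \tag{7}$$
For the same reason, $\mathbb E\|v\|^2$, $\mathbb E\|v'\|^2$ and $\mathcal L$ are at most $K\operatorname{Var}f$. Cauchy–Schwarz yields $\mathbb E_{\mathbb Q}|\langle\bar v,\bar v'\rangle|\le K\sqrt{\mathcal L\operatorname{Var}f}$.

Under $\mathbb Q$, condition on $z$ and on blocks with $i\in B_1$ and $j\in B_2$. For $Y=\bar v\otimes\bar v'$, the centering of the $F_k$ gives
$$\mathbb E[Y\mid t_i,t_j]-\mathbb E[Y\mid t_i]-\mathbb E[Y\mid t_j]+\mathbb EY=F_i(t_i)\otimes F_j(t_j). \tag{8}$$
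Take traces and apply Jensen's inequality. Averaging over these blocks gives
$$\mathbb E|\langle F_i(t_i),F_j(t_j)\rangle|\le4\kappa\,\mathbb E_{\mathbb Q}|\langle\bar v,\bar v'\rangle|,$$
which proves the second claim. ∎

We record a further consequence of this construction.

**Lemma 3.** *Let $f$ be bounded. Put $\Gamma_i=\mathbb E_\nu F_iF_i^\top$, $\bar G=\mathbb E\,\bar v\bar v^\top$ and $\bar T=\mathbb E\,(\bar v\otimes\bar v')(\bar v\otimes\bar v')^\top$. For $i\ne j$,*
$$\frac{\Gamma_i}K\preceq\bar G\preceq K\sum_k\Gamma_k,\qquad \frac{\Gamma_i\otimes\Gamma_j}K\preceq\bar T\preceq K\sum_{k\ne l}\Gamma_k\otimes\Gamma_l .$$
*Moreover, $\mathbb E[\mathbf 1_{i\notin B_1}\bar v\bar v^\top]\preceq K\sum_{k\ne i}\Gamma_k$.*

*Proof.* The operation on the left of (8) is an orthogonal projection in $L^2(\nu)$. Applying it to a linear functional of $Y$, and averaging over blocks with $i\in B_1$ and $j\in B_2$, gives the lower bound on $\bar T$. For $\bar G$, use $\mathbb E[\bar v\mid t_i]-\mathbb E\bar v=F_i(t_i)$ under the same conditioning.

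For the upper bounds, $Y$ is a signed sum of at most $4d^2$ terms $F_k(\cdot)\otimes F_l(\cdot)$ with $k\ne l$. The arguments of each term have joint law at most $K\nu_k\otimes\nu_l$. Apply Cauchy–Schwarz. The same argument applies to $\bar v$, which contains no $F_i$ when $i\notin B_1$. ∎

#### Proof of Theorem 2

We take $C_1$ large enough that $K\tau\le\epsilon/10$ for each of the finitely many $K$ below. We use (S1) and (S2) with $\xi=\alpha^3$, conditioning in each step on the earlier steps. All failure probabilities sum to at most $K\tau$.

**Step 1: the encoder has small loss and retains every latent.** The objective (2) is at most $1$ at $U=V=0$. Hence $\|U\|^2+\|V\|^2\le2/\theta\le K$, and the empirical right-angle loss is at most $2\alpha^2$. Since $\langle Uu,Uu'\rangle=\langle U^\top U,u\otimes u'\rangle$, (S2) gives $\mathcal L(f)\le K\alpha^2$.

Take the $F_i$ constructed in Theorem 1. They have the form $F_i=U\Phi_i$ with $\|\Phi_i\|\le2$, so they are bounded by $K$. Theorem 1 gives
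$$\operatorname{tr}(\Gamma_i\Gamma_j)=\mathbb E\langle F_i(t_i),F_j(t_j)\rangle^2\le K\alpha\qquad(i\ne j). \tag{9}$$
Also, $\operatorname{tr}\Gamma_i^{1/2}$ is the nuclear norm of $U(\mathbb E\Phi_i\Phi_i^\top)^{1/2}$. This is a product of two Hilbert–Schmidt maps, so
$$\operatorname{tr}\Gamma_i^{1/2}\le2\|U\|\le K. \tag{10}$$

Let $R=\phi-VU\phi$ be the reconstruction residual. Compare $(U,V)$ with
$$U'=\begin{pmatrix}U\\W\end{pmatrix},\qquad V'=\big((I-\kappa^{-2}W^\top W)V,\ \ \kappa^{-2}W^\top\big).$$
The three terms of (2) change as follows.

- The new residual is $(I-\kappa^{-2}W^\top W)R$. Its squared norm is at most $\|R\|^2-\kappa^{-2}\|WR\|^2$.
- The weight penalty grows by at most $2\kappa^2\theta$.
- The last term grows by at most $K\alpha$. Indeed, the true latent displacements are orthogonal, so $\mathcal L(W\phi)\le K\eta$, and its empirical value is at most $K\alpha^3$.

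Near-optimality gives $\hat{\mathbb E}\|WR\|^2\le2\kappa^4\theta+K\alpha$. Apply (S1) to $\phi\phi^\top$, and pass from the actual law of $z$ to $\mu$ at a cost of $\kappa$. With Assumption 3 and Theorem 1, we obtain
$$\mathbb E\Big\|z-WV\Big(c+\sum_jF_j(z_j)\Big)\Big\|^2\le3\kappa^5\theta .$$
Replace $z$ by $z[t_i]$ using Lemma 1, keep component $i$, and take the variance over $t_i$ for fixed $z$. This gives
$$\mathbb E\|t_i-\mathbb Et_i-W_iVF_i(t_i)\|^2\le3\kappa^6\theta=\frac1{4\kappa}.$$
By Assumption 2(3), $\mathbb E\|W_iVF_i\|^2\ge1/(4\kappa)$. The left side is at most $\|W_iV\|^2\|\Gamma_i\|_{\rm op}$. Therefore
$$\|\Gamma_i\|_{\rm op}\ge1/K. \tag{11}$$

**Step 2: there is one eigenvector per latent.** By (7), boundedness and (S1),
$$\|\hat G-\bar G\|+\|\hat T-\bar T\|\le K\alpha. \tag{12}$$
Let $P_i$ be the spectral projection of $\Gamma_i$ onto $[\tau^{24},\infty)$, so that $P_i\preceq\tau^{-24}\Gamma_i$. From (9) and (10), for $i\ne j$,
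$$\operatorname{tr}(P_i\Gamma_j)\le K\tau^{72},\qquad \|P_iP_j\|\le K\tau^{24},\qquad \operatorname{tr}((I-P_i)\Gamma_i)\le K\tau^{12}. \tag{13}$$

Put $b_i=P_ib$. We claim that with probability at least $1-K\tau$, for all $i\ne j$,
$$\|b\|^2\le\tau^{-1},\qquad \Big\|b-\sum_kb_k\Big\|^2\le\tau^{11}, \tag{14}$$
$$\|b_i\|^2\ge\tau^2,\qquad \big|\|b_i\|^2-\|b_j\|^2\big|\ge\tau^2,\qquad \langle b_i,\Gamma_ib_i\rangle\ge\tau^2. \tag{15}$$

For (14), let $J=I-\sum_kP_k$. Lemma 3, (7) and (13) give $\mathbb E\|Jv\|^2\le K\tau^{12}$. By (S1), the same bound holds for $\hat{\mathbb E}\|Jv\|^2=\mathbb E_b\|Jb\|^2$. Also $\mathbb E_b\|b\|^2\le K$. Markov's inequality gives (14).

For (15), let $e_i$ be a top unit eigenvector of $\Gamma_i$. By Lemma 3, (11) and (12), we have $\hat G+K\alpha I\succeq e_ie_i^\top/K$. So $y=(\hat G+K\alpha I)^{-1/2}e_i$ satisfies
$$\|y\|\le K,\qquad \|\hat G^{1/2}y-e_i\|\le K\sqrt\alpha .$$
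Each matrix $A\in\{P_i,\ P_i-P_j,\ P_i\Gamma_iP_i\}$ has $\|A\|_{\rm op}\le K$ and $\langle e_i,Ae_i\rangle\ge1/K$.

Write $b=\hat G^{1/2}\zeta$ with $\zeta$ standard Gaussian, and condition on the part of $\zeta$ orthogonal to $y$. Then $\langle b,Ab\rangle$ is a quadratic in one standard normal variable, with leading coefficient at least $1/K$. Such a quadratic has absolute value at most $\tau^2$ on a set of length at most $K\tau$. This proves (15).

Now put $\mathcal R=(I+\tau^{-60}\hat T)^{-1}$. We have $(I-\mathcal R)^2\preceq\tau^{-60}\hat T$. In each term of the upper bound for $\bar T$, at least one index differs from $i$. So (12)–(14) give
$$\|(I-\mathcal R)(b_i\otimes b_i)\|^2\le K\tau^{-60}\tau^{72}\|b\|^4\le K\tau^{10}.$$
For $i\ne j$, the lower bound in Lemma 3 and (12) give
$$\mathcal R^2\preceq\mathcal R\preceq\Big(\tfrac12I+\frac{\tau^{-60}}K\,\Gamma_i\otimes\Gamma_j\Big)^{-1}.$$
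The tensor $b_i\otimes b_j$ lies in an invariant subspace of $\Gamma_i\otimes\Gamma_j$ on which all eigenvalues are at least $\tau^{48}$. Hence
$$\|\mathcal R(b_i\otimes b_j)\|^2\le K\tau^{12}\|b\|^4\le K\tau^{10}.$$
By (14), $b\otimes b$ is within $K\tau^5$ of $\sum_{i,j}b_i\otimes b_j$. Since $\mathcal R$ and symmetrization are contractions,
$$\Big\|M-\sum_ib_ib_i^\top\Big\|\le K\tau^5 .$$

By (13), the unit vectors $b_i/\|b_i\|$ have pairwise inner products at most $K\tau^{24}$. They are therefore within $K\tau^{24}$ of an orthonormal family $(o_i)$, and $M$ is within $K\tau^5$ of $\sum_i\|b_i\|^2o_io_i^\top$. By (15), the nonzero eigenvalues of this matrix are $\tau^2$-separated from each other and from zero.

The Weyl and Davis–Kahan theorems give $\hat d=d$. After reordering and choosing signs, they also give $\|w_i-b_i/\|b_i\|\|\le K\tau^3$. Using (13)–(15), we conclude that
$$\langle w_i,\Gamma_iw_i\rangle\ge\tau^3/2,\qquad \langle w_i,\Gamma_jw_i\rangle\le K\tau^6\quad(j\ne i). \tag{16}$$

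**Step 3a: $h_i$ retains $z_i$.** Let $\Sigma_i$ and $S$ be the model values of $\hat\Sigma_i$ and $\hat S$. By (S1), the estimates have error at most $K\alpha^3$. Consider
$$\operatorname{tr}(W_i\Sigma_iW_i^\top)=\mathbb E\,\langle w_i,v\rangle^2\|W_iu'\|^2 .$$
If $i\in B_1$, then $i\notin B_2$, so $W_iu'$ is a difference of two probe errors. This event contributes at most $K\eta^2$. The event $i\notin B_1$ contributes at most $K\tau^6$, by (7), (16) and the last part of Lemma 3.

Since $I-N_i\preceq\tau^{-5}\hat\Sigma_i$, it follows that $\|W_i(I-N_i)\|^2\le K\tau$. The range of $\Pi_i$ lies in that of $N_i$, and $(N_i-\Pi_i)\hat S(N_i-\Pi_i)\preceq\tau I$. Therefore $\mathbb E\|W_i(N_i-\Pi_i)\phi(x)\|^2\le K\tau$. Adding the probe error gives
$$\mathbb E\|W_ih_i(x)-z_i\|^2\le K\tau .$$
This is the second inequality of Definition 1, with $A_i=W_i$.

**Step 3b: $h_i$ depends only on $z_i$.** Since $\operatorname{tr}\hat S\le1$, the rank of $\Pi_i$ is at most $1/\tau$. Hence
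$$\mathbb E\,\langle w_i,v\rangle^2\|\Pi_iu'\|^2=\operatorname{tr}(\Pi_i\Sigma_i)\le\tau^{-1}(\tau^5+K\alpha^3)\le K\tau^4 .$$
Replace $v$ by $\bar v$ using (7), and pass to $\mathbb Q$. When $i\in B_1$, the vector $u'$ does not depend on $t_i$. Integrating $\langle w_i,\bar v\rangle^2$ over $t_i$ gives at least $\langle w_i,\Gamma_iw_i\rangle$. By (16),
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{i\in B_1}\|h_i(x^2)-h_i(x^0)\|^2\big]\le K\tau .$$

Fix $j\ne i$. By Assumption 4, some block $B\ni j$ satisfies
$$\mathbb E\|h_i(g(z[t_B],\omega'))-h_i(g(z,\omega))\|^2\le K\tau .$$
The same bound holds with $t[s_j]$ in place of $t$ and fresh noise in place of $\omega'$, where $s\sim\nu$ is independent. Apply the triangle inequality, and use that the law of $z[t_B]$ is comparable to $\mu$. We get
$$\mathbb E\|h_i(g(z[s_j],\omega'))-h_i(g(z,\omega))\|^2\le K\tau .$$
Put $q(z)=\mathbb E_\omega h_i(g(z,\omega))$. By independence of the noise, this bounds both $\mathbb E\|h_i(x)-q(z)\|^2$ and $\mathbb E\|q(z[s_j])-q(z)\|^2$. It holds for every $j\ne i$, so Lemma 2 gives $\mathbb E\|h_i(x)-q_i(z_i)\|^2\le K\tau$. This is the first inequality of Definition 1.

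**Running time.** Projecting the input of $U$ and the output of $V$ onto the span of the batch features does not increase (2). Step 1 is thus a convex program over positive semidefinite matrices of polynomial size and trace at most $2/\theta$. The ellipsoid method solves it to error $\alpha$ in polynomial time. Steps 2 and 3 are linear algebra on spans of sampled features and their tensor squares. All required inner products come from the kernel. ∎

#### Proof of Theorem 3

Put $B_0=\emptyset$. The measures $\nu_i$ have no atoms, so $z^k$ and $z^l$ almost surely differ exactly on $B_k\cup B_l$. Define the ideal tests and weights by
$$\chi^r_{kl}=\mathbf 1\{|B_k\cup B_l|\le r\},\qquad \beta^*_p=1,\qquad \beta^*_{r-1}=\chi^r_{12}\chi^r_{13}(1-\chi^r_{23}).$$
By (3), $\beta_r^*=1$ implies $|B_1|\le r$.

*The ideal weight covers all $r$-sparse pairs.* We claim that for every nonnegative function $\varphi$,
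$$\sum_{k<l}\mathbb E[\chi^r_{kl}\,\varphi(u_{kl})]\le K_0\,\mathbb E[\beta_r^*\,\varphi(u_{01})], \tag{17}$$
where $K_0$ is a fixed power of $\kappa$.

Fix the blocks and put $B=B_k\cup B_l$. Exchange $z_{B_k}$ and $t^k_{B_k}$ as in Lemma 1. This shows that the law of $(z^k,z^l)$ is comparable to that of $(z,z[t_B])$ for independent $z\sim\mu$ and $t\sim\nu$.

It remains to find, for each nonempty $B$ with $|B|\le r$, a tuple of blocks with $B_1=B$ and $\beta_r^*=1$, since every tuple has reference probability at least $1/K$. For $r=p$, any tuple with $B_1=B$ works. For $r<p$, extend $B$ to a set of size $r$. Obtain $B_2$ and $B_3$ by adding two different latents to this set, one to each. This is possible because $d\ge r+2$, and it proves (17). We choose $C_2$ so that $\Lambda\ge2K_0$.

*The learned tests are accurate.* We prove by downward induction on $r$ that
$$\sum_{k<l}\mathbb E|\hat\chi^r_{kl}-\chi^r_{kl}|\le K\gamma_r. \tag{18}$$
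All tests take values in $[0,1]$. The induction hypothesis therefore gives $\mathbb E|\beta_r-\beta^*_r|\le K\gamma_{r+1}$, and this is trivial for $r=p$.

Let $D=(\kappa/\gamma_r)^{2r+2}$, and note that $D\gamma_{r+1}\le K\gamma_r$. Let $\mathcal J(H)$ be the model value of (4), and put $\mathcal J_0=\sum_{k<l}\mathbb E\chi^r_{kl}$. Consider
$$H^*=\gamma_r^{-2r-2}\sum_{i_1<\dots<i_{r+1}}W_{i_1}^\top W_{i_1}\otimes\dots\otimes W_{i_{r+1}}^\top W_{i_{r+1}} .$$
It is positive semidefinite with trace at most $D$, and
$$s_{H^*}(u)=\gamma_r^{-2r-2}\sum_{|A|=r+1}\ \prod_{i\in A}\|W_iu\|^2 .$$
The probe error $e_{kl}=Wu_{kl}-(z^l-z^k)$ satisfies $\mathbb E\|e_{kl}\|^2\le K\eta^2$. There are two cases.

- If $\chi^r_{kl}=1$, every product contains an unchanged latent. Hence $s_{H^*}(u_{kl})\le KD\|e_{kl}\|^2$.
- If $\chi^r_{kl}=0$, then $s_{H^*}(u_{kl})\ge1$ unless $\|e_{kl}\|>\gamma_r$ or some changed latent moved by less than $2\gamma_r$. By Assumption 5, these exceptions have probability at most $K\eta^2/\gamma_r^2+K\gamma_r$.

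We take $C_p$ large enough that $\eta\le\gamma_{p+1}$. Since $s_{H^*}\le KD$, replacing $\beta_r$ by $\beta_r^*$ costs at most $KD\gamma_{r+1}$. Thus $\mathcal J(H^*)\le\mathcal J_0+K\gamma_r$. By (S2) with $\xi=\gamma_{p+1}$, the learned $H$ also satisfies
$$\mathcal J(H)\le\mathcal J_0+K\gamma_r .$$

For a lower bound, put $\varphi=\min(1,s_H)$, so that $\hat\chi^r_{kl}=1-\varphi(u_{kl})$. Then
$$\mathcal J(H)\ge\mathcal J_0+\sum_{k<l}\mathbb E[(1-\chi^r_{kl})\hat\chi^r_{kl}]-\sum_{k<l}\mathbb E[\chi^r_{kl}\varphi(u_{kl})]+\Lambda\,\mathbb E[\beta^*_r\varphi(u_{01})]-K\gamma_{r+1}.$$
By (17), the term containing $\Lambda$ is at least twice the subtracted sum. Therefore
$$\mathcal J(H)\ge\mathcal J_0+\sum_{k<l}\mathbb E|\hat\chi^r_{kl}-\chi^r_{kl}|-K\gamma_{r+1}.$$
The two bounds prove (18). The total failure probability over all rounds is at most $K\sqrt{\gamma_{p+1}}$.

*Reduction to Theorem 2.* The ideal acceptance rule $\chi^1_{01}\chi^1_{02}(1-\chi^1_{12})$ keeps exactly the samples in which $B_1$ and $B_2$ are distinct singletons. This event has probability at least $1/K$. Conditioned on it, the model satisfies Assumptions 1, 2 and 4 with the same $\mu$ and $\nu$, and with $K$ in place of $\kappa$. The probe $W$ is unchanged.

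By (18), the law of the triples actually kept is within total variation distance $K\gamma_1$ of this conditional model. For large $C_3$, Theorem 2 applies with accuracy $\epsilon/2$. Its linear maps are $A_i=W_i$, so they obey the original bound $\kappa$. The acceptance probability is at least $1/K$. By Markov's inequality, polynomially many draws supply enough triples with probability at least $1-\epsilon/4$.

Finally, compressing $H$ to the span of the sampled tensors preserves (4) and does not increase the trace. Inner products of these tensors are powers of inner products of feature differences. Each round is therefore a semidefinite program of polynomial size that can be formed from the kernel. ∎

### 5.3 Extensions

**A hidden partition for each scene.** Suppose $m=2$, all blocks have size exactly $p$, and the two blocks of a scene are either equal or disjoint. This happens when each scene uses one of several partitions of the latents, as in the overlapping designs of Ahuja et al. (2022). Keep Assumptions 1–3 and the small-ball bound of Assumption 5. Suppose also that
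$$\pi(i\in B_1,\ j\in B_2,\ B_1\cap B_2=\emptyset)\ge1/\kappa\qquad(i\ne j).$$

Run only the round $r=p$, keep only the term $(k,l)=(1,2)$ in the sum in (4), and accept with probability $1-\hat\chi^p_{12}$. Inequality (17) holds for this term by Lemma 1, because $\pi(B_1=B_2=B)\le\pi(B_1=B)$. The proof of (18) is unchanged. The ideal rule accepts exactly the disjoint pairs, so Theorem 2 gives the conclusion of Theorem 3.

**Consecutive frames.** Consider a Markov chain with stationary law $\mu$ that changes one latent at each step. Suppose that, given the current scene, the chosen index $i$ and its new value have density in $[1/\kappa,\kappa]$ relative to a uniform index and a draw from $\nu_i$. By Assumption 2(1), the reversed chain obeys the same bounds with $\kappa^2$.

The previous and next frames are conditionally independent given the middle one. So three consecutive frames satisfy Assumption 1 with constant $\kappa^3$, taking the middle frame as $x^0$. Under Assumptions 2 and 3 and the small-ball bound, Theorem 3 with $p=1$ therefore applies to independent unlabeled clips of three frames.
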